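# Sharp Damping Requirements for Load Transportation with Quadrotor UAVs by Stiff Elastic Cables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for quadrotors that carry a rigid load on elastic cables are usually designed on the model with inelastic cables. Goodman, Cely, Beckers and Colombo justify this step, with error $O(k^{-1/2})$, when the stiffness $k$ is large and the damping $c$ has order $\sqrt k$. We determine how far both orders can be improved in their model, in which each cable is a linear spring-damper that can also push. For three to five stiff cables with distinct, non-collinear attachment points, the worst-case position error of the inelastic model, over bounded thrusts and disturbances on a finite horizon, has exact order $(1+c)^{-2}+k^{-1}$. The lower bound persists if the inelastic model may use a different bounded thrust. If the cables stay taut, the error is $O(1/k)$ for every $c\ge0$. For their geometric controller, with thrust vectors as inputs and measured load accelerations, we find the exact damping threshold for local tracking. It does not depend on $k$. Above it, and up to order $\sqrt k$, the ultimate error is $O(1/k)$, which is optimal. Finally, any delay in the acceleration measurement destabilizes a balanced hover for large $k$ if $c/\sqrt k$ stays below an explicit constant, which is sharp for vertical motion.

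## I. Introduction

Cables let several quadrotors share a load that is too heavy for one of them. Geometric tracking controllers for this task are available when the cables are inelastic [2]. Elasticity was treated by singular perturbation for a point mass in [3], for a rod in [4], and for a rigid body in [1]. In [1], the stiffness is $k=\bar k/\epsilon^2$ and the damping is $c=\bar c/\epsilon$. Cable vibrations then die out in a time of order $\epsilon$, and Tikhonov's theorem gives an $O(\epsilon)$ error. Recent designs also rely on reduced cable models [5], [6]. It is therefore useful to know how much damping is really needed, and what accuracy it provides.

Stiff springs have a long history in mechanics. Without forcing, and with no initial vibrational energy, the motion converges to the constrained one [7]. Initial vibrational energy produces an additional force [7]–[10], related to the one that holds up Kapitza's pendulum [11]. Constraints realized by both elastic and viscous forces are studied in [12]. In control theory, it is known that fast inputs can invalidate a Tikhonov reduction [13], that feedback can destabilize neglected elastic modes [14], and that small delays can destabilize elastic systems [15]. We use all of these mechanisms. To our knowledge, earlier work gives neither a sharp rate in $(k,c)$ that is uniform over the inputs, nor the damping thresholds of the controller in [1].

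**Contribution:** (i) On a finite horizon and for bounded inputs, Theorem 1 bounds the position error of the inelastic model by a multiple of
$$\delta(k,c):=\frac1{(1+c)^2}+\frac1k ,$$
and by a multiple of $1/k$ if the cables stay taut. (ii) Theorem 2 and Corollary 1 give the matching lower bound for three to five cables with distinct, non-collinear attachment points. Near a generic motion, an arbitrarily small disturbance moves the elastic system a distance of order $\delta$ away from every inelastic motion with the same initial state and bounded thrust. Hence stiffness alone does not justify the reduction, and the scaling of [1] is the least damping that gives the best order of accuracy. (iii) For the controller of [1], with thrust vectors as inputs and measured accelerations, Theorem 3 replaces damping of order $\sqrt k$ by a sharp constant, and the ultimate error $O(\epsilon)$ by $O(\epsilon^2)$. (iv) Theorem 4 shows that, at a balanced hover, damping of order $\sqrt k$ becomes necessary again if those accelerations are delayed.

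Section II sets up the model. Section III treats the reduction, and Section IV the closed loop. Section V evaluates the thresholds for the data of [1].

## II. Model and Control Equations

We consider $n$ quadrotors of mass $m_Q$ and a load of mass $m_L$ and inertia $J_L\succ0$. The notation, listed in Table I, follows [1], where $n=4$.

| Symbol | Space | Description |
|---|---|---|
| $x_L,\ v_L$ | $\mathbb R^3$ | Load position and velocity |
| $R_L,\ \Omega_L$ | $SO(3),\ \mathbb R^3$ | Load attitude and body angular velocity |
| $r_j$ | $\mathbb R^3$ | Attachment point in the load frame |
| $q_j,\ \omega_j$ | $S^2,\ q_j^\perp$ | Cable direction and angular velocity, $\dot q_j=\omega_j\times q_j$ |
| $l_j=L+s_j$ | $\mathbb R$ | Cable length, with rest length $L$ and stretch $s_j$ |
| $T_j$ | $\mathbb R$ | Cable tension |
| $u_j$ | $\mathbb R^3$ | Thrust vector |
| $\Delta=(\Delta_x,\Delta_R)$ | $\mathbb R^6$ | Disturbance force and moment on the load |

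*Table I. Nomenclature.*

Quadrotor $j$ is located at $x_{Q_j}=x_L+R_Lr_j-l_jq_j$. In Newton–Euler form, the equations of [1] read
$$m_L(\dot v_L+ge_3)=\Delta_x-\sum_jT_jq_j,\qquad J_L\dot\Omega_L+\Omega_L\times J_L\Omega_L=\Delta_R-\sum_jT_j\,r_j\times R_L^Tq_j,\tag{1}$$
$$m_Q(\ddot x_{Q_j}+ge_3)=u_j+T_jq_j.\tag{2}$$
In the *elastic model*, $T=ks+c\dot s$. In the *inelastic model*, $s\equiv0$ and $T$ is a multiplier. As in [1], the sign of $T_j$ is not restricted. We regard the $u_j$ as inputs and omit the attitude equations of the quadrotors.

Let $x\in SE(3)\times\mathbb R^{3n}$ collect the load pose and the quadrotor positions, and let $d$ be the distance defined by the kinetic energy metric. The inelastic configurations form the submanifold $Q_0=\{s=0\}$. Let $W$ be the $6\times n$ matrix with columns $(q_j,\ r_j\times R_L^Tq_j)$, and put
$$\mathbb M=\operatorname{diag}(m_LI,J_L),\qquad G=m_Q^{-1}I+W^T\mathbb M^{-1}W.$$
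Differentiating $\dot s=W^T(v_L,\Omega_L)-(q_j^T\dot x_{Q_j})_j$ gives
$$\ddot s=-GT+W^T\mathbb M^{-1}\Delta-m_Q^{-1}(q_j^Tu_j)_j+\text{terms quadratic in the velocities}.\tag{3}$$

Near $Q_0$, let $y$ be the point of $Q_0$ closest to $x$. We use $(y,s)$ as variables, denote the conjugate momenta by $(p,\pi)$, and write $z=(y,p)$.

**Proposition 1.** *Write the inelastic model as $\dot z=\mathcal X(z,u,\Delta)$, with tension $h(z,u,\Delta)$. On bounded sets of states near $Q_0$ and of inputs, the elastic model satisfies*
$$\dot z=\mathcal X(z,u,\Delta)-\big(0,\tfrac12\pi^T(\partial_yG)\pi\big)+O(|s|),\tag{4}$$
$$\dot s=G\pi+O(|s|),\qquad \dot\pi=-ks-c\dot s+h(z,u,\Delta)+O(|s|+|\pi|),\tag{5}$$
*with constants independent of $k$ and $c$. Moreover,*
$$G\,[h(z,u,\Delta)-h(z,0,0)]=W^T\mathbb M^{-1}\Delta-m_Q^{-1}(q_j^Tu_j)_j.\tag{6}$$
*Here $G$, $W$ and $q_j$ are evaluated at $y$.*

*Proof:* See the Appendix. $\square$

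## III. Accuracy of the Reduced Model

Fix a horizon $t_f$, an initial state of the inelastic model, and initial tensions $T^0\in(0,\infty)^n$. The elastic model starts with the same $(x_L,v_L,R_L,\Omega_L,q_j,\omega_j)$, and with $s=T^0/k$ and $\dot s=0$. The two initial values of $z$ thus differ by $O(1/k)$. Positive constants $C,\gamma$ may depend on the fixed data and the input bounds, but never on $k$ or $c$.

For bounded inputs, the sum $\mathcal E$ of the kinetic and elastic energies obeys $\dot{\mathcal E}\le C\sqrt{\mathcal E}$. Hence the state is bounded on $[0,t_f]$ and $|s|\le Ck^{-1/2}$, uniformly in $c\ge0$. For large $k$, Proposition 1 therefore applies on the whole horizon, and (4) shows that $z(t)$ is uniformly Lipschitz.

### A. Upper bound

**Theorem 1.** *For every $U>0$ there are $k_0$ and $C$ with the following property. Let $k\ge k_0$ and $c\ge0$. Let $x$ and $y_0$ be the elastic and inelastic motions driven by the same measurable inputs, with $|u|,|\Delta|\le U$. Then*
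$$\sup_{[0,t_f]}d(x,y_0)\le C\,\delta(k,c).$$
*If all tensions along $x$ are nonnegative, the bound improves to $C/k$.*

*Proof:* Let $E=\frac12\dot s^TG^{-1}\dot s+\frac12k|s|^2$. By (4), (5) and Gronwall's inequality,
$$\sup d(x,y_0)\le C\sup(|s|+|\dot s|^2)+C/k\le C(\sup E+1/k).$$
So it suffices to bound $E$. If $c\le1$, then $E\le C\le C\delta$.

Let $c\ge1$. By (3), $G^{-1}\ddot s+c\dot s+ks=O(1)$. Since $\dot s$ and $\dot G$ are bounded,
$$\dot E\le-c|\dot s|^2+C|\dot s|,\qquad \tfrac d{dt}(s^TG^{-1}\dot s)\le C|\dot s|^2+c|s||\dot s|-k|s|^2+C|s|.$$
Put $\alpha=\eta\min(c,k/c)$ and $V=E+\alpha s^TG^{-1}\dot s$, with $\eta>0$ small and fixed. Since $\alpha\le\eta\sqrt k$, we have $E/2\le V\le2E$. Also $\alpha c|s||\dot s|\le\frac14\alpha k|s|^2+\eta c|\dot s|^2$. Young's inequality now gives
$$\dot V\le-\tfrac c2|\dot s|^2-\tfrac\alpha2k|s|^2+\frac Cc+\frac{C\alpha}k\le-\tfrac\alpha2V+\frac Cc+\frac{C\alpha}k.$$
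Thus $V\le V(0)+C/(c\alpha)+C/k\le C\delta$.

For the second claim we show that $kE$ is bounded. Otherwise there is a sequence of taut motions with $\Lambda^2:=\max_t kE\to\infty$. Since $E\le C\delta$, this forces $k\to\infty$ and $c/\sqrt k\to0$. Let $t_*$ be a maximizing time, and set $S(\theta)=k\,s(t_*+\theta/\sqrt k)/\Lambda$. Then $S'^TG^{-1}S'+|S|^2\le2$, with equality at $\theta=0$, and
$$S''=-G\big(S+ck^{-1/2}S'\big)+O(1/\Lambda),\qquad S_j+ck^{-1/2}S_j'\ge0.$$
A subsequence converges locally in $C^1$, on a closed half-line with endpoint $0$, to a nonzero solution of $S''=-G_\infty S$. Here $G_\infty\succ0$ is constant and $S_j\ge0$. Each $S_j$ is a trigonometric polynomial of mean zero. Since $0\le S_j^2\le(\sup S_j)S_j$, the mean of $S_j^2$ is zero as well. Hence $S=0$, a contradiction. $\square$

### B. Lower bound

Call a tangent vector of $Q_0$ *passive* if it does not move the quadrotors. Passive vectors are the load twists in $\ker W^T$, and thrust does no virtual work along them. We will create a vibration whose force in (4) has a passive component.

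**Definition 1.** A configuration in $Q_0$ is *non-degenerate* if, near it, there are a smooth unit eigenvector $b(y)$ of $G(y)$, with eigenvalue $\lambda(y)$, and a smooth passive vector field $\xi$, such that the derivative $\xi\lambda$ equals $1$.

Since $G\succeq m_Q^{-1}I$ and $d\lambda\ne0$, such an eigenvalue satisfies $\lambda>1/m_Q$.

**Lemma 1.** *Let $n\in\{3,4,5\}$, and let the $r_j$ be distinct and not all collinear. Then the non-degenerate configurations are open and dense in $Q_0$.*

The proof is in the Appendix.

**Theorem 2.** *Let $\bar u$ be a Lipschitz thrust whose undisturbed inelastic motion $\bar y$ is non-degenerate at some time $t_1<t_f$. For all $\rho,U>0$ there are $\gamma,k_0>0$ such that the following holds for all $k\ge k_0$ and $c\ge0$.*

*(a) There is a disturbance with $|\Delta|\le\rho$ for which the elastic motion $x$ driven by $(\bar u,\Delta)$ satisfies*
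$$\sup_{[0,t_f]}d(x,y_0)\ge\gamma\,\delta(k,c)\tag{7}$$
*for every inelastic motion $y_0$ with the given initial state, any thrust bounded by $U$, and disturbance $\Delta$ or $0$.*

*(b) Suppose that $q_j^T\bar u_j\ne0$ for all $j$ at time $t_1$ on $\bar y$. Then the same holds with $\Delta=0$ and with $x$ driven by thrusts $(1+\rho_j(t))\bar u_j$, for suitable $|\rho_j|\le\rho$.*

*Proof:* We will choose $\tau$, $a_0$ and $\eta$ in $(0,1)$, in this order. The initial stretch gives $d(x(0),Q_0)\ge1/(Ck)$, which proves (7) when $1+c\ge\eta\sqrt k$. So assume $1+c\le\eta\sqrt k$, and put
$$a=\frac{a_0}{1+c},\qquad\kappa=ak^{-1/2}+k^{-1},\qquad\theta=\max(t-t_1,0).$$
Below, $C$ is independent of $\tau,a_0,\eta$, while $C_\tau$ may depend on $\tau$.

*Step 1: the perturbation.* Given a scalar $\nu$, take
$$\Delta=\frac{\nu\lambda}{\lambda-1/m_Q}\,Wb\quad\text{in case (a)},\qquad\rho_j=-\frac{m_Q\nu\lambda b_j}{q_j^T\bar u_j}\quad\text{in case (b)},$$
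evaluated at $y(t)$. Both are $O(|\nu|)$, and by (6) both add $\nu b$ to $h$. Set $\nu=0$ outside the window $[t_1,t_1+\tau]$. In the window, set
$$\nu=c\lambda\,b^T\pi+a\cos\phi,\qquad\dot\phi=\sqrt{k\lambda(y)},\qquad\phi(t_1)=0.$$
The first term cancels the damping of one mode, and the second drives that mode at resonance. Solving the resulting equations defines the perturbation as a function of time. We argue up to the first time its size reaches $\rho$, and show that this never happens.

*Step 2: the vibration.* The function $\bar h(t)=h(z(t),\bar u(t),0)$ is uniformly Lipschitz. Define $s_*=\pi_*=0$ before the window. In the window, define
$$s_*=\frac a2\sqrt{\frac\lambda k}\;\theta\sin\phi\;b,\qquad\pi_*=\frac a2\Big(\theta\cos\phi+\frac{\sin\phi}{\sqrt{k\lambda}}\Big)b.$$
Since $\lambda$ and $b$ are Lipschitz in time, differentiation there gives
$$\dot s_*=G\pi_*+O(a\theta k^{-1/2}),\qquad\dot\pi_*=-ks_*+a\cos\phi\;b+O(a\theta+k^{-1/2}).$$
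Put
$$\tilde s=s-\bar h/k-s_*,\qquad\tilde\pi=\pi-\pi_*,\qquad N=(\tilde\pi^TG\tilde\pi+k|\tilde s|^2)^{1/2},\qquad r=N+a\theta+k^{-1/2}.$$
Then $\sqrt k|s|+|\pi|\le Cr$, and in particular $c|s|\le Cr$. Let $\Gamma=G$ before the window and $\Gamma=G-\lambda bb^T$ in it. Since $\Gamma\pi_*=0$, equation (5) yields
$$\dot{\tilde s}=G\tilde\pi+O(rk^{-1/2}),\qquad\dot{\tilde\pi}=-k\tilde s-c\Gamma\tilde\pi+O(r).$$
As $G\Gamma\succeq0$, we obtain $\frac d{dt}N^2\le CNr$. Also $N(0)\le Ck^{-1/2}$, so $N\le C(a\theta^2+k^{-1/2})$.

Before $t_1$, this gives $|s|+|\pi|^2\le C/k$, and hence $y(t_1)=\bar y(t_1)+O(1/k)$ by (4). Fix a small convex chart around $\bar y(t_1)$ on which Definition 1 applies. For small $\tau$ and large $k$, the curve $y$ stays in a compact part of this chart during the window, and the denominators of Step 1 stay away from zero. In the window,
$$\pi=\tfrac a2\,\theta\cos\phi\;b+O(a\theta^2+k^{-1/2}),\qquad|s|\le C\kappa.\tag{8}$$
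It follows that $|\nu|\le C(a_0+\eta)$. For small $a_0$ and $\eta$, the perturbation is thus at most $\rho/2$. By continuity, the estimates hold on the whole window.

*Step 3: comparison with an inelastic motion.* Let $z_0=(y_0,p_0)$ be a competing motion. It is uniformly Lipschitz because its inputs are bounded. We may assume that $y_0$ stays in the chart during the window, since otherwise (7) is immediate. Let $D$ be the maximum of $|y-y_0|$ on the window.

Consider the momentum $I(z)=p(\xi(y))$, and let $F$ be its derivative along $\mathcal X(\cdot,0,0)$. Thrust does not enter $\dot I$, because $\xi$ is passive. Moreover $\Delta$ lies in the range of $W(y)$, so $\Delta^T\xi(y)=0$ and $\Delta^T\xi(y_0)=O(D)$. By (4),
$$\tfrac d{dt}I(z)=F(z)-\tfrac12\pi^T(\xi G)\pi+O(\kappa),\qquad\tfrac d{dt}I(z_0)=F(z_0)+O(D).$$
Let $\psi=\psi_1(\theta/\tau)$, where $\psi_1\ge0$ is a fixed nonzero smooth function supported in $(0,1)$. Subtracting and integrating against $\psi$ gives
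$$\frac12\int\psi\,\pi^T(\xi G)\pi\,dt=\int\Big[\dot\psi\,\big(I(z)-I(z_0)\big)+\psi\,\big(F(z)-F(z_0)\big)\Big]dt+O(D+\kappa).\tag{9}$$

By the integral mean value formula, the bracket equals $g_1^T(y-y_0)+g_2^T(p-p_0)$. The functions $g_i(t)$ vanish at the ends of the window, and they are $C_\tau$-Lipschitz because $z$ and $z_0$ are Lipschitz. If $M_0$ is the mass matrix of the inelastic model, (4) gives
$$p-p_0=M_0(y_0)(\dot y-\dot y_0)+O(D+\kappa).$$
One integration by parts therefore bounds the right side of (9) by $C_\tau(D+\kappa)$.

On the left side, $b^T(\xi G)b=\xi\lambda=1$. So (8) gives
$$\pi^T(\xi G)\pi=\tfrac18a^2\theta^2(1+\cos2\phi)+O(a^2\theta^3+\kappa).$$
Since $\dot\phi=\sqrt{k\lambda}$ with $\lambda$ Lipschitz, integration by parts gives $|\int\psi\theta^2\cos2\phi\,dt|\le C_\tau k^{-1/2}$. Hence, for a constant $\gamma_1>0$ depending only on $\psi_1$,
$$a^2(\gamma_1\tau^3-C\tau^4)\le C_\tau(D+\kappa).$$
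Fix $\tau$ so that the left side is positive, and then fix $a_0$. If $\eta\le a_0$, then $\kappa\le2(\eta/a_0)a^2$. Taking $\eta$ small thus gives $D\ge\gamma_2a^2$, with $\gamma_2>0$ independent of $\eta$. Since $d(x,y)\le C\kappa$ on the window and $\delta\le2(1+c)^{-2}$, inequality (7) follows after decreasing $\eta$ once more. $\square$

**Corollary 1.** *Under the hypotheses of Lemma 1, fix any initial state and any $U>0$. Let $\operatorname{Err}(k,c)$ be the supremum of the error in Theorem 1 over all inputs bounded by $U$. For all large $k$ and all $c\ge0$,*
$$\gamma\,\delta(k,c)\le\operatorname{Err}(k,c)\le C\,\delta(k,c).$$
*In particular, as $k\to\infty$, this error tends to zero if and only if $c\to\infty$. It is $O(k^{-1/2})$ if and only if $c\gtrsim k^{1/4}$, and $O(1/k)$ if and only if $c\gtrsim\sqrt k$.*

*Proof:* Take an undisturbed inelastic motion with a smooth thrust of norm less than $U$. Keep its tensions, and perturb the curves $R_L^Tq_j$ slightly and smoothly inside $(0,t_f)$. Solve (1) for the load, and define a new thrust by (2). Its norm is still less than $U$. Non-degeneracy is invariant under rigid motions, so it depends only on $(R_L^Tq_j)_j$. By Lemma 1, we can make it hold at $t_f/2$. Now apply Theorems 1 and 2(a). $\square$

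**Remark 1.** Theorem 2(b) changes only thrust magnitudes, so it requires no fast attitude motion. When $1+c\ll\sqrt k$, the motions of Theorem 2 compress the cables, as the model of [1] permits. The second claim of Theorem 1 shows that any motion with so large an error must do so.

## IV. Damping Thresholds for Trajectory Tracking of the Rigid Load

We now set $\Delta=0$ and close the loop with the controller of [1]. The instabilities in this section start from arbitrarily small perturbations of taut motions.

### A. Controller and error dynamics

Adding the parallel and perpendicular components of the controller gives
$$u_j=-\tilde T_jq_j+m_QL|\omega_j|^2q_j+m_Qa_j+m_QL\,q_j\times\alpha_j.\tag{10}$$
Here $a_j=\frac{d^2}{dt^2}(x_L+R_Lr_j)+ge_3$. We take $a_j$ to be measured, one of the options described in [5]. The vector $\alpha_j\perp q_j$ is the commanded angular acceleration of cable $j$. Its feedforward terms are computed on the inelastic model, so it depends only on $t$ and $(x_L,v_L,R_L,\Omega_L,q_i,\omega_i)$. The commanded tension is
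$$\tilde T=-\bar W^T(\mathcal P\mathcal P^T)^{-1}\begin{bmatrix}R_L^T\tilde F\\ \tilde M\end{bmatrix},\qquad\bar W=\operatorname{diag}(R_L^T,I)\,W,\qquad\mathcal P=\begin{bmatrix}I&\cdots&I\\ \hat r_1&\cdots&\hat r_n\end{bmatrix},$$
where $\hat r_j$ is the matrix of $r_j\times$ and $\mathcal P$ has rank 6. With position and velocity errors $e_{x_L},e_{v_L}$ and desired velocity $\tilde v_L$,
$$\tilde F=m_L(-k_{x_L}e_{x_L}-k_{v_L}e_{v_L}+\dot{\tilde v}_L+ge_3).$$
The desired moment $\tilde M$ is $-k_{\Omega_L}\Omega_L$ plus a function of $(t,R_L)$. All gains are positive.

Let $e$ consist of the deviation of $(v_L,\Omega_L)$ from the reference, together with local coordinates for $(x_L,R_L,q_j,\omega_j)$ centered at the reference.

**Assumption 1.** The reference velocities are bounded, and the reference tensions are bounded below by a positive constant. On a fixed neighborhood of $e=0$, the functions $\tilde T$ and $\alpha_j$ are bounded, and they and the moving chart have bounded derivatives of every order in $(t,e)$. The origin of the inelastic closed loop $\dot e=f(t,e)$ is uniformly exponentially stable.

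Substituting (10) into (2) and splitting along $q_j$ and $q_j^\perp$ gives
$$m_Q\ddot s_j=\tilde T_j-T_j+m_Q|\omega_j|^2s_j,\qquad l_j\dot\omega_j+2\dot s_j\omega_j=L\alpha_j.\tag{11}$$
In the inelastic loop, $T=\tilde T$. Hence in the elastic loop
$$\dot e=f(t,e)+B(T-\tilde T)+O(|s|+|\dot s|),\tag{12}$$
where $B$ equals $-\mathbb M^{-1}W$ in the rows of $(v_L,\Omega_L)$ and is zero elsewhere. Let $\chi(t,e)$ be the time derivative of $\tilde T$ along the inelastic loop. Since $\tilde T$ does not depend on the $\omega_j$, the chain rule gives
$$\dot{\tilde T}=\chi-A\,(T-\tilde T),\qquad A=\bar W^T(\mathcal P\mathcal P^T)^{-1}\operatorname{diag}\big(k_{v_L}I,\ k_{\Omega_L}J_L^{-1}\big)\bar W.\tag{13}$$

**Definition 2.** Let $A_0(t)$ be the value of $A$ on the reference. The *critical damping* $c_*$ is the infimum of all $c\ge0$ for which the $n$-dimensional linear system
$$2\dot b=\big(A_0(t)-(c/m_Q)I\big)\,b\tag{14}$$
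is uniformly exponentially stable.

This number is finite and does not depend on $k$.

### B. Theoretical analysis

We measure the full error by $\mathcal N=|e|+|\dot s|+\sqrt k\,|s-\tilde T/k|$.

**Theorem 3.** *Consider the elastic model with the controller (10), under Assumption 1.*

*(a) Let $c_1>c_*$ and $\bar c>0$. There are $k_0,r_0,\sigma,C>0$ such that, for $k\ge k_0$ and $c_1\le c\le\bar c\sqrt k$, every solution with $\mathcal N(t_0)\le r_0$ satisfies*
$$\mathcal N(t)\le C\exp(-\sigma(t-t_0))\,\mathcal N(t_0)+C/k\qquad(t\ge t_0).\tag{15}$$

*(b) Fix $0\le c<c_*$ and $\Lambda>0$. For all large $k$, there are a time $t_0$ and a solution with $\mathcal N(t_0)\le k^{-1/2}/\Lambda$ that later has $\mathcal N\ge\Lambda k^{-1/2}$ and $T_j\le-\Lambda$ for some $j$. In particular, (15) cannot hold with constants independent of $k$ and $t_0$.*

*Proof:* Put $\varepsilon=\sqrt{m_Q/k}$ and $\zeta=c/m_Q$, so that $\varepsilon\zeta$ is bounded. Define
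$$X=\frac\varepsilon{m_Q}(ks-\tilde T),\qquad Y=\dot s-\frac\chi k,\qquad Z=(X,Y),\qquad\bar e=e+m_QB\dot s.$$
Up to an additive $O(\varepsilon^2)$, the error $\mathcal N$ is comparable to $|\bar e|+|Z|$. We work where these quantities are small. We have
$$s=\varepsilon X+O(\varepsilon^2),\qquad(T-\tilde T)/m_Q=X/\varepsilon+\zeta Y+O(\zeta\varepsilon^2).\tag{16}$$
Also $|\dot\chi|\le C(1+|T-\tilde T|)$, and $\dot B$ is bounded because $B$ depends only on $(R_L,q_j)$. Equations (11)–(13) therefore give
$$\dot X=Y/\varepsilon+A(X+\varepsilon\zeta Y)+O(\varepsilon^2),\qquad\dot Y=-X/\varepsilon-\zeta Y+O\big(\varepsilon|Z|+(1+\zeta)\varepsilon^2\big),\tag{17}$$
$$\dot{\bar e}=f(t,\bar e)+O(|Z|+\varepsilon^2).\tag{18}$$

*(a)* First let $\zeta\ge1$, and take $V=|Z|^2+\eta\varepsilon\zeta X^TY$. For small fixed $\eta$, this is comparable to $|Z|^2$, and
$$\begin{aligned}\dot V&\le-\zeta\big[\eta|X|^2+(2-\eta)|Y|^2-\eta\varepsilon\zeta|X||Y|\big]+C|Z|^2+C\zeta\varepsilon^2|Z|\\&\le-(\eta\zeta/2-C)|Z|^2+C\zeta\varepsilon^2|Z|.\end{aligned}$$
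So there is a constant $\zeta_1$ such that, for all $\zeta\ge\zeta_1$,
$$|Z(t)|\le C\exp(-\sigma(t-t_0))\,|Z(t_0)|+C\varepsilon^2.\tag{19}$$

Now let $c_1/m_Q\le\zeta\le\zeta_1$. System (14) is exponentially stable at $c=c_1$. By [16, Thm. 4.12], there is a bounded, uniformly positive definite matrix $P(t)$ with
$$\dot P+S-(c_1/m_Q)P=-I,\qquad S:=\tfrac12(PA_0+A_0^TP).$$
Take $V=X^TPX+Y^TPY+\varepsilon X^T(S+\zeta P)Y$. In $\dot V$, the terms of order $1/\varepsilon$ cancel. At order one, the quadratic forms in $X$ and in $Y$ both have matrix $\dot P+S-\zeta P\preceq-I$. Thus
$$\dot V\le-|Z|^2+C(\varepsilon+|e|)|Z|^2+C\varepsilon^2|Z|,$$
and (19) holds again as long as $\varepsilon$ and $|e|$ are small.

By [16, Thm. 4.14], the inelastic loop has a local Lyapunov function $V_0$ comparable to $|e|^2$, with gradient $O(|e|)$ and derivative at most $-\gamma|e|^2$. Along (18),
$$\dot V_0\le-\gamma|\bar e|^2+C|\bar e|(|Z|+\varepsilon^2).$$
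Together with (19), this gives (15) after decreasing $\sigma$. For small $r_0$ and large $k_0$, estimate (15) keeps the solution in the region where it was derived. It therefore holds for all $t\ge t_0$.

*(b)* The forward transition matrices of (14) are unbounded. Otherwise every larger damping would make (14) exponentially stable, contrary to $c<c_*$. So there are times $t_0<t_1$ and a real solution $b(t)$ of (14) with $|b(t_0)|$ as small, and $|b(t_1)|$ as large, as we wish.

Start from $e=0$ and $Z=(\varepsilon b(t_0),0)$. The terms of order $1/\varepsilon$ in (17) preserve $|Z|$, so Gronwall's inequality gives $|Z|+|e|=O(\varepsilon)$ on $[t_0,t_1]$. Let $\phi=(t-t_0)/\varepsilon$ and $w=\exp(i\phi)(X+iY)/\varepsilon$. By (17),
$$2\dot w=(A_0-\zeta I)w+\exp(2i\phi)(A_0+\zeta I)\overline w+O(\varepsilon).$$
Since $\dot w$ and $\dot A_0$ are bounded, integration by parts shows that the oscillating term has integral $O(\varepsilon)$. Hence $w=b+O(\varepsilon)$, and (16) gives
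$$X=\varepsilon\,b(t)\cos\phi+O(\varepsilon^2),\qquad T=\tilde T+m_Q\,b(t)\cos\phi+O(\varepsilon).$$
Here $\tilde T$ is bounded and $\mathcal N\ge\sqrt{m_Q}\,|X|$. Both values $\cos\phi=\pm1$ occur within a time $O(\varepsilon)$ of $t_1$. At one of them, the claim holds. $\square$

The order $1/k$ in (15) is optimal. Call the attachments *balanced* if $\sum_jr_j\times e_3=0$. In that case, take a vertical reference with height $\tilde x_3(t)$ and constant attitude $I$. The vertical motions with $R_L=I$, $q_j=-e_3$ and equal cable lengths form an invariant set. On it, with $T$, $\tilde T$ and $s$ now scalars and $e_h=x_3-\tilde x_3$ the height error,
$$m_L(\ddot x_3+g)=nT,\qquad n\tilde T=m_L(g+\ddot{\tilde x}_3-k_{v_L}\dot e_h-k_{x_L}e_h),\qquad m_Q\ddot s=\tilde T-T.\tag{20}$$
Writing $\partial=d/dt$ and using $T=(c\partial+k)s$, we get
$$\big[m_Q\partial^4+(c\partial+k)(\partial^2+k_{v_L}\partial+k_{x_L})\big]e_h=-m_Q\partial^4\tilde x_3.\tag{21}$$
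Take $\tilde x_3=a\sin t$ with $0<a<g$, and let $c\le\bar c\sqrt k$. As $k\to\infty$, the periodic solution of (21) has amplitude asymptotic to $m_Qa/(k\,|k_{x_L}-1+ik_{v_L}|)$.

### C. Tracking in the presence of a measurement delay

Suppose that $a_j(t)$ in (10) is replaced by $a_j(t-t_d)$. Define
$$\beta=\frac{nm_Q}{m_L},\qquad\bar c_*=\sqrt{m_Q}\,\Big(1-\frac1{\sqrt{1+2\beta}}\Big).$$

**Theorem 4.** *Let the attachments be balanced, and let the reference be a hover with attitude $I$.*

*(a) Let $0\le\bar c<\bar c_*$ and $t_d>0$. For all large $k$ and all $0\le c\le\bar c\sqrt k$, the hover of the elastic model is unstable.*

*(b) Let $\bar c>\bar c_*$ and $c=\bar c\sqrt k$. There are $k_0$ and $\bar t_d>0$ such that the vertical dynamics are exponentially stable whenever $k\ge k_0$ and $0\le t_d\le\bar t_d$.*

*Proof:* On the vertical invariant set, $a_j=(nT/m_L)e_3$. The last equation of (20) becomes
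$$m_Q\ddot s=\tilde T-T-\beta\,\big(T(t)-T(t-t_d)\big).$$
The vertical dynamics are thus a linear retarded system. In a complex variable $\lambda$, its characteristic function is
$$\mathcal D(\lambda)=m_Q\lambda^4+(c\lambda+k)\big[(1+\beta-\beta\exp(-t_d\lambda))\lambda^2+k_{v_L}\lambda+k_{x_L}\big].$$
Write $c=c'\sqrt k$ and $H_{c'}(\mu)=1+\beta+m_Q\mu^2/(1+c'\mu)$. Since $\mathcal D(0)\neq0$, the roots in the closed right half-plane are the solutions there of
$$H_{c'}(\lambda/\sqrt k)+k_{v_L}/\lambda+k_{x_L}/\lambda^2=\beta\exp(-t_d\lambda).\tag{22}$$
For $\omega>0$,
$$\frac{1+c'^2\omega^2}{\omega^2}\Big(|H_{c'}(i\omega)|^2-\beta^2\Big)=m_Q^2\omega^2+\frac{1+2\beta}{\omega^2}+(1+2\beta)c'^2-2(1+\beta)m_Q.$$
The minimum of the right side over $\omega$ is $(1+2\beta)(c'^2-\bar c_*^2)$.

*(a)* By compactness, it suffices to treat sequences with $k\to\infty$ and $c'\to c_\infty<\bar c_*$. Choose $\omega>0$ with $0<|H_{c_\infty}(i\omega)|<\beta$. The solutions of $\beta\exp(-t_d\lambda)=H_{c_\infty}(i\omega)$ are simple and equally spaced on a vertical line in the open right half-plane. Take the one nearest to $i\omega\sqrt k$, and a small disk of fixed radius around it. On this disk, the left side of (22) tends uniformly to $H_{c_\infty}(i\omega)$. By Rouché's theorem, the disk contains a root of $\mathcal D$ for large $k$. This root gives exponentially growing vertical motions with arbitrarily small initial data.

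*(b)* The function $1/H_{\bar c}$ is holomorphic on the closed right half-plane and vanishes at infinity. By the maximum principle, $|H_{\bar c}|\ge\beta+\eta$ there for some $\eta>0$. Every solution of (22) in that half-plane thus satisfies $|k_{v_L}/\lambda+k_{x_L}/\lambda^2|\ge\eta$. It therefore lies in a closed half-disk that is independent of $k$ and $t_d$. As $k\to\infty$ and $t_d\to0$, the function $\mathcal D/k$ converges uniformly on this half-disk to $\lambda^2+k_{v_L}\lambda+k_{x_L}$, which has no zero there. So all roots have negative real part, which for a retarded system implies exponential stability. $\square$

**Remark 2.** Vertical motions keep the thrusts vertical and leave the attitude loops at rest. The optimality of the order $1/k$ and Theorem 4(a) therefore also hold for the full model of [1], with quadrotor attitudes included.

## V. Numerical Example

The simulation in [1] uses $m_Q=0.755$, $m_L=2$, $J_L=\operatorname{diag}(1.04,5,4.04)$, $r_j=(\pm0.5,\pm1,0.1)$ and $k_{v_L}=600$, in SI units. These attachments are balanced and satisfy the hypotheses of Lemma 1.

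At hover, the matrix $A_0$ is constant. Let $r_{j1},r_{j2}$ be the horizontal coordinates of $r_j$. The vectors $(1)_j$, $(r_{j2})_j$, $(r_{j1})_j$ and $(r_{j1}r_{j2})_j$ are eigenvectors of $A_0$, with eigenvalues $k_{v_L}$, $k_{\Omega_L}/1.04$, $k_{\Omega_L}/5$ and $0$. Hence
$$c_*=m_Q\max\{k_{v_L},\ k_{\Omega_L}/1.04\}\ge453\ \mathrm{N\,s/m}.$$
As an independent check, the third Hurwitz determinant of the quartic in (21) is $k^2k_{v_L}(c-m_Qk_{v_L})+O(k)$ for fixed $c$. Its leading term changes sign at $c=453$.

With a delay, $\beta=1.51$, and the threshold of Theorem 4 is $c\approx0.501\sqrt{m_Qk}$. Both thresholds describe the limit of large $k$ at fixed gains.

## VI. Conclusions

We have determined how much damping stiff cables need in three settings. (i) For three to five cables with distinct, non-collinear attachments, the worst-case position error of the inelastic model on a finite horizon has order $(1+c)^{-2}+k^{-1}$. The first term disappears along taut motions. (ii) With thrust vectors as inputs and exact acceleration measurements, the geometric controller has the constant threshold $c_*$, and its ultimate error is $O(1/k)$. (iii) With delayed measurements, a balanced hover requires damping of the order $\sqrt k$ assumed in [1].

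We have not treated cables that go slack, the boundary cases $c=c_*$ and $\bar c=\bar c_*$, or the extension of Theorem 3(a) to the attitude loops.

## Appendix

### A. Proof of Proposition 1

The metric and the function $s$ are invariant under rigid motions, and $Q_0/SE(3)$ is compact. So $(y,s)$ identifies a uniform neighborhood of $Q_0$ with the product of $Q_0$ and a ball. The fibers of $y$ meet $Q_0$ orthogonally, and $G$ is the Gram matrix of the covectors $ds_j$. The kinetic energy is therefore
$$\tfrac12p^TM_0(y)^{-1}p+\tfrac12\pi^TG(y)\pi+\sum_js_jH_j(z,s,\pi),$$
with smooth functions $H_j$.

The cable force is the covector $-\sum_jT_j\,ds_j$, so it enters only the equation for $\pi$. The remaining forces are smooth in $(y,s)$, affine in $(u,\Delta)$, and independent of $k$ and $c$. The forced Hamilton equations now give (4) and (5), where $\mathcal X$ and $h$ collect the terms other than $T$ that remain at $s=\pi=0$.

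In the inelastic model, $s\equiv0$ forces $\pi\equiv0$. Hence $\dot z=\mathcal X$ and $T=h$ in that model. Setting $\ddot s=0$ in (3) gives (6). $\square$

### B. Proof of Lemma 1

Openness follows from the definition. For density, write
$$\operatorname{tr}G=\text{const}+\sum_j(R_L^Tq_j)^TK_j(R_L^Tq_j),\qquad K_j=\hat r_j^TJ_L^{-1}\hat r_j.$$
Let $\varphi\in\mathbb R^6$ be the derivative of $\operatorname{tr}G$ with respect to load twists, with the quadrotors held fixed. We first find one configuration at which $[W\ \ \varphi]$ has rank $n+1$.

Number the cables so that $r_1\ne0$. Then $K_1$ has rank two. Choose a unit vector $v_0$ that is not an eigenvector of $K_1$ and is not orthogonal to any $r_i-r_j$ with $i\neq j$. Take $R_L=I$, and let $(q_j)_j$ range over the torus on which every $q_j\perp v_0$. The translation $(v_0,0)$ then lies in $\ker W^T$, and it moves each $q_j$ at the rate $v_0/L$. Hence
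$$\varphi^T(v_0,0)=\frac2L\sum_jq_j^TK_jv_0.$$
This function is not identically zero on the torus, because $K_1v_0$ is not parallel to $v_0$.

Next we show that $W$ has rank $n$ somewhere on the torus. Consider the planes $E_j=\{(q,r_j\times q):q\perp v_0\}$. A twist $(v,\Omega)$ is orthogonal to $E_j$ exactly when $v+\Omega\times r_j$ is parallel to $v_0$. If this holds for two indices $i\ne j$, then $\Omega\times(r_i-r_j)$ is both parallel to $v_0$ and orthogonal to $r_i-r_j$, so it is zero. Thus any two of the planes span a space of dimension at least 4. If it holds for all indices, then $\Omega=0$, since the $r_j$ are not collinear. Thus all the planes together span a space of dimension at least 5.

Rado's theorem [17] states that finite sets of vectors admit linearly independent representatives, one from each set, provided that any $i$ of the sets together span a space of dimension at least $i$, for every $i$. Since $n\le5$, it applies to bases of the $E_j$. Normalizing the representatives gives a point of the torus at which $W$ has rank $n$.

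By analyticity, each of the two properties holds on an open dense subset of the torus. At a common point, $[W\ \ \varphi]$ has rank $n+1$. Since $Q_0$ is connected and analytic, the rank is $n+1$ on an open dense subset of $Q_0$.

Intersect this subset with the open dense set on which the eigenvalue multiplicities of $G$ are locally constant. There, the eigenvalues are smooth and have smooth local unit eigenvectors. The passive vectors form a smooth bundle, and $d(\operatorname{tr}G)$ is nonzero on each of its fibers. Some eigenvalue therefore has $\xi\lambda\ne0$ for a local passive field $\xi$. Rescaling $\xi$ gives $\xi\lambda=1$. $\square$
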